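# Minimax mean-squared error estimation with real block circulant uncertainty: polynomial time, but in general no semidefinite formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear minimax mean-squared error (MSE) estimation in a real linear model whose matrix is block circulant (BC) with $N$ blocks, each known up to a bound in Frobenius norm. The noise covariance and the weighting in the norm bound on the unknown vector are also BC. Beck, Eldar, and Ben-Tal reduced this problem to a semidefinite program (SDP) when the perturbations may be complex. We ask what happens when they are real, like the model itself. For rational data, the optimal estimator can still be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. In general, however, there is no exact SDP of any size. For a Euclidean norm bound, blocks with at least 20 rows and columns, and every model matrix, the worst-case MSE of BC estimators is semidefinite representable if and only if $N\le2$ or there is no uncertainty. For $N\ge3$, nonzero uncertainty, and square blocks of order at least 5, there is a model in which even the optimal value, as a function of the noise covariance, is not semidefinite representable. Finally, the complex SDP loses at most a factor $\pi^2/4$ on the real problem, and this constant is sharp.

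**Key words.** minimax estimation, block circulant structure, real perturbations, spectrahedral shadows, robust optimization

**AMS subject classifications.** 90C22, 62C20, 14P10

## 1. Introduction

In deblurring and equalization one observes $y=(A+\Delta)x+\xi$, where $A$ is a nominal model matrix, $\Delta$ is an unknown perturbation, and $\xi$ is zero-mean noise with covariance $C\succ0$. Eldar, Ben-Tal, and Nemirovski [7] proposed choosing the linear estimator $\hat x=Gy$ whose mean-squared error (MSE) is smallest in the worst case over $\Delta$ and over an ellipsoid $x^*Tx\le1$, where $T\succ0$. (We absorb the norm bound into $T$.) For a single norm constraint on $\Delta$, they obtained a semidefinite program (SDP).

Beck, Eldar, and Ben-Tal [2] treated *block circulant* (BC) systems. Write $A=\mathcal C(A_0,\dots,A_{N-1})$ for the matrix whose $(p,q)$ block is the $n\times m$ matrix $A_{q-p \bmod N}$, and let $C$ and $T$ be BC as well. For $\mathbb K=\mathbb R$ or $\mathbb C$ and radii $\rho_k\ge0$, put

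$$\mathcal U_{\mathbb K}=\{\mathcal C(\Delta_0,\dots,\Delta_{N-1}):\ \Delta_k\in\mathbb K^{n\times m},\ \|\Delta_k\|\le\rho_k\},\qquad \rho=\sum_k\rho_k,$$

where $\|\cdot\|$ is the Frobenius norm. The worst-case MSE of $G$ is

$$\Gamma_{\mathbb K}(G)=\operatorname{Tr}(GCG^*)+\max_{\Delta\in\mathcal U_{\mathbb K}}\big\|(I-G(A+\Delta))T^{-1/2}\big\|_2^2. \tag{1.1}$$

Theorem 3.2 of [2] turns the minimization of $\Gamma_{\mathbb C}$ into an SDP with one robust linear matrix inequality (LMI) per frequency. The reason is that each Fourier component of $\Delta$ is a combination of the $\Delta_k$ with unimodular coefficients, so it ranges over a single complex ball of radius $\rho$.

In many applications, including the deblurring example of [2], the model and its errors are real. A sum of real balls multiplied by different complex phases is not a ball, and the SDP then gives only an upper bound. In this paper **$A$, $C$, and $T$ are real**, and we ask whether $\Gamma_{\mathbb R}$ itself can be minimized efficiently, and whether an SDP can do it.

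The first answer is yes for all rational data (Theorem 3.1). The second is no in general, even if the SDP may have arbitrary size. Let $T=I$, $N\ge3$, and $\rho>0$. If $m,n\ge20$, then $\Gamma_{\mathbb R}$ has no semidefinite representation, whatever $A$ and $C$ are (Theorem 4.3). If $m=n\ge5$, then for a suitable $A$ neither $\Gamma_{\mathbb R}$ nor its minimum, as a function of $C$, has one (Theorem 4.2). On the other hand, the estimator of [2] is always within a factor $\pi^2/4$ of the real optimum, and no smaller constant is valid (Theorem 3.2). We do not classify the remaining block sizes or the weightings $T\ne I$.

Real perturbations of complex data have long been studied in robust control. For one real block bounded in spectral norm, the stability radius has an exact formula [17], while robust semidefiniteness under many real parameters is NP-hard [14]. For general structured uncertainty, the available tools are safe approximations, such as the matrix cube theorems [4] and the risk bounds of Bekri, Juditsky, and Nemirovski [3]. These results do not decide whether an exact SDP exists. Our argument also shows that Petersen's lemma [16], the form of the S-lemma behind [2, 7], has no exact counterpart for even one real block acting on complex data of order at least 5 (Corollary 4.1).

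The first convex semialgebraic sets with no semidefinite representation were found by Scheiderer [18]. Further examples are due to Fawzi [8] and to Bettiol, Kummer, and Mendes [5]. We use their method, which starts from a nonnegative polynomial that is not a sum of squares. Our contribution is to find such an obstruction in the estimation problem. The algorithm rests on computation with few quadratic forms, developed by Barvinok [1] and by Grigoriev and Pasechnik [11]. Its exponent is large, and we do not claim that it is practical.

Section 2 collects background. Section 3 treats arbitrary weightings: it derives a formula for the worst-case MSE, the algorithm, and the comparison with the complex SDP. Section 4 proves the impossibility results for $T=I$. The example in section 5 shows that $\pi^2/4$ is sharp.

**Notation.** The spectral norm is $\|\cdot\|_2$. The transpose, conjugate, and conjugate transpose of $M$ are $M^T$, $\bar M$, and $M^*$. A complex vector $u$ is *isotropic* if $u^Tu=0$. Complex matrix spaces are regarded as real spaces and paired by $\operatorname{Re}\operatorname{Tr}(EY)$. The minimizer of (1.1) is $G_{\mathbb K}$, and the minimum is $\mathrm{Opt}_{\mathbb K}$.

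## 2. Real BC matrices and semidefinite representations

Let $\omega=e^{-2\pi i/N}$ and $F_j(A)=\sum_k\omega^{jk}A_k$. The unitary block Fourier transform takes $A$ to the block diagonal matrix with blocks $F_j(A)$, and it respects products and adjoints; see [2, section 2]. The matrix $A$ is real exactly when $F_{N-j}(A)=\overline{F_j(A)}$ for all $j$. Call $j$ a *real frequency* if $2j\equiv0 \pmod N$. A real BC matrix is thus determined by its components with $0\le j\le N/2$, which are real at real frequencies and otherwise arbitrary.

A set is *semidefinite representable* (SDr) if it has the form

$$\mathcal K=\{\Pi(y):\ \mathcal L(y)\succeq0\}, \tag{2.1}$$

where $\Pi$ and $\mathcal L$ are affine and $\mathcal L(y)$ is real symmetric. Intersections, affine images, and affine preimages of SDr sets are SDr. A convex function is SDr if its epigraph is, and a concave function is SDr if its hypograph is. The following facts are standard; cf. [9, 10].

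LEMMA 2.1. *A nonempty SDr set $\mathcal K$ has a representation (2.1) such that an affine function $\ell$ is nonnegative on $\mathcal K$ if and only if*

$$\ell(\Pi(y))=c+\operatorname{Tr}(Z\mathcal L(y))\quad\text{for all }y \tag{2.2}$$

*for some $c\ge0$ and $Z\succeq0$. The set of these functions $\ell$ is SDr, and so is the closure of $\mathcal K$. Every subdifferential of a finite SDr convex function is SDr.*

*Proof.* Restrict $y$ to the affine hull of the feasible set and remove the common kernel of the matrices $\mathcal L(y)$. The LMI becomes strictly feasible, and (2.2) is SDP duality. It exhibits the set $\mathcal K'$ of nonnegative affine functions as SDr. A point $x$ is in the closure of $\mathcal K$ exactly when $\ell\mapsto\ell(x)$ is nonnegative on $\mathcal K'$, so the closure is SDr too. Finally, $Y\in\partial f(x_0)$ exactly when $t-f(x_0)-\langle Y,x-x_0\rangle$ is nonnegative on the epigraph of $f$. ∎

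We also use the usual rule for a maximum of a compact family of affine functions: its subdifferential is the convex hull of the slopes of the active functions.

## 3. Minimax MSE estimator for real BC systems

### 3.1. The worst-case MSE

The functions (1.1) are strictly convex, coercive, and invariant under conjugation and simultaneous cyclic shifts of the block rows and columns of $G$. As in [2, Theorem 3.1], their minimizers are therefore real and BC. From now on we regard $\Gamma_{\mathbb K}$ as a function on the space $\mathcal G$ of real BC matrices.

With $E_j=F_j(G)$ and $S_j=F_j(T)^{-1/2}$, block diagonalization gives

$$\Gamma_{\mathbb K}(G)=\sum_{j=0}^{N-1}\operatorname{Tr}(E_jF_j(C)E_j^*)+\max_j\beta_j^{\mathbb K}(E_j)^2, \tag{3.1}$$

$$\beta_j^{\mathbb K}(E)=\max_{\Delta\in\mathcal U_{\mathbb K},\ \|u\|=\|v\|=1}\operatorname{Re}\,u^*\big(I-E(F_j(A)+F_j(\Delta))\big)S_jv. \tag{3.2}$$

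To eliminate $\Delta$, define, for complex $\zeta$ with $|\zeta|\le1$,

$$\phi_j(\zeta)=\sum_k\rho_k\sqrt{\frac{1+\operatorname{Re}(\omega^{2jk}\zeta)}2},\qquad g_j=\sum_k\rho_k\omega^{2jk},\qquad r=\frac\rho{\sqrt2}.$$

The inequality $\sqrt{1+t}\le1+t/2$ gives

$$\phi_j(\zeta)\le r+\frac{\operatorname{Re}(g_j\zeta)}{2\sqrt2}, \tag{3.3}$$

with equality if and only if $\operatorname{Re}(\omega^{2jk}\zeta)=0$ for every $k$ with $\rho_k>0$.

LEMMA 3.1. *Let $a\in\mathbb C^n$ and $b\in\mathbb C^m$ be unit vectors, and let $\zeta=\overline{a^Ta}\,b^Tb$. The maximum of $\operatorname{Re}\,a^*F_j(\Delta)b$ over $\mathcal U_{\mathbb R}$ is $\phi_j(\zeta)$. If $\zeta=0$, the maximizer is unique and satisfies*

$$F_j(\Delta)b=ra+\frac{g_j}{\sqrt2}(b^Tb)\,\bar a. \tag{3.4}$$

*Proof.* The objective is the sum over $k$ of the Frobenius inner products of $\Delta_k$ with $D_k=\operatorname{Re}(\omega^{jk}\bar ab^T)$. Applying $(\operatorname{Re}z)^2=(|z|^2+\operatorname{Re}z^2)/2$ entrywise gives $\|D_k\|^2=(1+\operatorname{Re}(\omega^{2jk}\zeta))/2$, which proves the first claim. If $\zeta=0$, the maximizer is $\Delta_k=\sqrt2\rho_kD_k$. Since $2D_kb=\omega^{jk}(b^Tb)\bar a+\omega^{-jk}a$, we obtain (3.4). ∎

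LEMMA 3.2. *Put $M=(I-EF_j(A))S_j$, $a=E^*u$, and $b=S_jv$. Then*

$$\beta_j^{\mathbb R}(E)=\max_{\|u\|=\|v\|=1}\Big\{\operatorname{Re}\,u^*Mv+\|a\|\|b\|\,\phi_j(\zeta)\Big\},\qquad\zeta=\frac{\overline{a^Ta}\,b^Tb}{\|a\|^2\|b\|^2}, \tag{3.5}$$

*where $\zeta=0$ if $a=0$. The same formula with $\rho$ in place of $\phi_j(\zeta)$ gives $\beta_j^{\mathbb C}(E)$. If $j$ is a real frequency and $E$ is real, then $\beta_j^{\mathbb R}(E)=\beta_j^{\mathbb C}(E)$.*

*Proof.* The two formulas follow from Lemma 3.1 and from the fact that $F_j(\mathcal U_{\mathbb C})$ is the ball of radius $\rho$.

For the last claim, denote real and imaginary parts by one and two primes. Multiplying both $u$ and $v$ by $i$ reverses the sign of $\|a'\|^2\|b\|^2-\|a\|^2\|b'\|^2$, so some common phase makes this quantity zero. Then $\|a\|\|b\|=\|a'\|\|b'\|+\|a''\|\|b''\|$. Since $M$, $E$, and $S_j$ are real and $\phi_j(1)=\rho$, applying (3.5) to the two real pairs gives

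$$\operatorname{Re}\,u^*Mv+\rho\|a\|\|b\|\le\beta_j^{\mathbb R}(E)\big(\|u'\|\|v'\|+\|u''\|\|v''\|\big)\le\beta_j^{\mathbb R}(E).$$

The reverse inequality follows from $\mathcal U_{\mathbb R}\subset\mathcal U_{\mathbb C}$. ∎

### 3.2. Computing the estimator

Problem (3.5) is not convex. However, its objective and constraints depend on $(u,v)$ through only nine real quadratic forms, whatever $N$ is:

$$\|u\|^2,\quad\|v\|^2,\quad\operatorname{Re}\,u^*Mv,\quad\|a\|^2,\quad\|b\|^2,\quad\operatorname{Re}\,a^Ta,\quad\operatorname{Im}\,a^Ta,\quad\operatorname{Re}\,b^Tb,\quad\operatorname{Im}\,b^Tb. \tag{3.6}$$

We use two published results.

*Fact A* [11, Theorem 1.2 and Corollary 1.6]. Fix $k$. Given a map $Q:\mathbb R^s\to\mathbb R^k$ of degree at most two and a polynomial $p$ of degree $d$ in $k$ variables, both with rational coefficients, one can decide whether $p\circ Q$ has a real zero in time polynomial in $s$, $d$, and the bit size.

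*Fact B* [12, Theorem 4.3.13]. A finite convex function, given by an oracle that evaluates it at rational points to any prescribed accuracy, can be minimized over a ball to accuracy $\varepsilon$ in oracle-polynomial time.

THEOREM 3.1. *Let $A$, $C\succ0$, and $T\succ0$ be rational BC matrices, and let the radii be rational. Given $\varepsilon\in(0,1)$, one can compute $G\in\mathcal G$ with $\Gamma_{\mathbb R}(G)\le\mathrm{Opt}_{\mathbb R}+\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the bit size of the data. The dimensions $N$, $m$, and $n$ are part of the input.*

*Proof.* We have $\|G_{\mathbb R}\|^2\le\Gamma_{\mathbb R}(0)/\lambda_{\min}(C)$. By Fact B and (3.1), it suffices to approximate each $\beta=\beta_j^{\mathbb R}(E_j)$ in polynomial time for rational $G$. We do this in three steps.

First, we round the data. We have $\beta=\max_\Delta\|M-E\sum_kc_k\Delta_kS\|_2$, where $E=E_j$, $S=S_j$, and $c_k=\omega^{jk}$. On a bounded set, this is a Lipschitz function of $(M,E,S,c)$, with constant polynomial in $\rho$ and the bound. These data have bounds of polynomial bit size and can be approximated in polynomial time. We may therefore assume that their real and imaginary parts are rational. The computation in Lemma 3.1 then gives

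$$\beta=\max_{\|u\|=\|v\|=1}\Big\{\operatorname{Re}\,u^*Mv+\sum_k\rho_k\sqrt{p_k}\Big\},\qquad 2p_k=|c_k|^2\|a\|^2\|b\|^2+\operatorname{Re}\big(c_k^2\,\overline{a^Ta}\,b^Tb\big).$$

Each $p_k$ is a quadratic polynomial in the forms (3.6). On the feasible set, $0\le p_k\le B^2$ for a positive integer $B$ of polynomial bit size.

Second, we remove the square roots. Eliminating $N$ radicals exactly could give exponential degree, so we use a dyadic version of Newman's approximation [15]. For even $\ell\ge2$ set

$$P(t)=\prod_{s=0}^{\ell}(t+2^{-s})^\ell,\qquad\Psi(t^2)=t\,\frac{P(t)-P(-t)}{P(t)+P(-t)}.$$

The right side is even in $t$, so $\Psi$ is a rational function. It has degree $O(\ell^2)$, coefficients of polynomial bit size, and a denominator that is positive on $[0,\infty)$. For $t\ge0$ we have $0\le P(-t)\le P(t)$. For $2^{-\ell}\le t\le1$, some $2^{-s}$ is within a factor 2 of $t$, and hence $P(-t)\le3^{-\ell}P(t)$. It follows that

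$$0\le t-\Psi(t^2)=\frac{2tP(-t)}{P(t)+P(-t)}\le2^{-\ell},\qquad0\le t\le1.$$

Replacing $\sqrt{p_k}$ by $B\Psi(p_k/B^2)$ thus changes $\beta$ by at most $B\rho2^{-\ell}$.

Third, write the new objective as $P_1/P_2$, where $P_2>0$ is the product of the denominators. Both are polynomials of degree $O(N\ell^2)$ in the nine forms (3.6), so they can be expanded in polynomial time. The new maximum is at least $\tau$ if and only if

$$(\|u\|^2-1)^2+(\|v\|^2-1)^2+(P_1-\tau P_2-\eta^2)^2=0$$

has a solution with $\eta\in\mathbb R$. Fact A with $k=10$ decides this, and bisection on $\tau$ completes the evaluation. ∎

### 3.3. The cost of the complex SDP

The constant $\pi/2$ is familiar from the matrix cube theorems [4], where it bounds an enlargement of the uncertainty set. Here it comes from comparing two perimeters.

THEOREM 3.2. *For all real BC data and all $G\in\mathcal G$,*

$$\Gamma_{\mathbb R}(G)\le\Gamma_{\mathbb C}(G)\le\frac{\pi^2}4\Gamma_{\mathbb R}(G).$$

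*Consequently $\Gamma_{\mathbb R}(G_{\mathbb C})\le\frac{\pi^2}4\mathrm{Opt}_{\mathbb R}$. No smaller constant is valid in this bound for all $N$, even when $m=n=1$.*

*Proof.* Fix $j$, $E$, $u$, and $v$ in Lemma 3.2. Write $\beta=\beta_j^{\mathbb R}(E)$, $z_0=u^*Mv$, $\mu=|z_0|$, and $\nu=\rho\|a\|\|b\|$. The set

$$\Omega=\{a^*F_j(\Delta)b:\ \Delta\in\mathcal U_{\mathbb R}\}\subset\mathbb C$$

is convex and symmetric. Its support function in the direction $e^{i\psi}$ is $\|a\|\|b\|\phi_j(e^{-2i\psi}\zeta)$. By Cauchy's formula its perimeter is $\nu\Lambda(|\zeta|)$, where

$$\Lambda(t)=\int_0^{2\pi}\sqrt{(1+t\cos2\psi)/2}\,d\psi.$$

The function $\Lambda$ is even and concave on $[-1,1]$, so $\Lambda\ge\Lambda(1)=4$.

On the other hand, $\Omega$ lies in the lens $\{z:|z-z_0|\le\beta,\ |z+z_0|\le\beta\}$. If $\beta=0$, then $\mu=\nu=0$. Otherwise the lens has perimeter $4\beta\arccos(\mu/\beta)$. Since the perimeter of a convex set is monotone under inclusion,

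$$\nu\le\beta\arccos(\mu/\beta)\le\frac\pi2\beta-\mu. \tag{3.7}$$

Hence $\beta_j^{\mathbb C}\le\frac\pi2\beta_j^{\mathbb R}$, and the inequalities follow from (3.1). Sharpness is shown in section 5. ∎

*Remark 3.1.* The SDP can be improved without increasing its size. By the Cauchy–Schwarz inequality, $\phi_j\le\tilde\rho_j:=\sqrt{\rho(\rho+|g_j|)/2}\le\rho$. Using $\tilde\rho_j$ in place of $\rho$ in the $j$th LMI of [2] therefore still gives an upper bound on $\Gamma_{\mathbb R}$, and it is exact at real frequencies. If the radii are equal, then $\tilde\rho_j=\rho/\sqrt2$ at all other frequencies. In that case (3.7) bounds the loss by

$$\max_{0\le t\le1}\Big(t+\frac{\arccos t}{\sqrt2}\Big)^2=\frac{(1+\pi/4)^2}2<1.6.$$

## 4. Nonexistence of SDP formulations for $T=I$

By [2, section 3.2], $\Gamma_{\mathbb C}$ is SDr. We now show that $\Gamma_{\mathbb R}$ need not be. For certain estimators, the worst-case signals at a nonreal frequency are exactly the isotropic vectors. This brings the following set into the subdifferential:

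$$\mathcal Z_m=\operatorname{conv}\{uu^*:\ u\in\mathbb C^m,\ \|u\|=1,\ u^Tu=0\}.$$

### 4.1. The isotropic hull

In quantum information, $\mathcal Z_m$ is the set of states of zero concurrence in the sense of Uhlmann [19]. For $m\ge2$ it contains $I/m$, by averaging over the real orthogonal group. The set $\mathcal Z_4$ is unitarily equivalent to the set of separable two-qubit states, which is SDr [13]. The threshold in the next theorem is therefore sharp.

THEOREM 4.1. *For $m\ge5$, the set $\mathcal Z_m$ is not SDr.*

*Proof.* Since $\mathcal Z_5$ is a linear section of $\mathcal Z_m$, we take $m=5$. For $w\in\mathbb C^3$ define

$$p(w)=w_1^2-w_2^2-w_3^2,\qquad f(w)=1+|p(w)|^2-2|w_1|^2+2|w_2|^2+2|w_3|^2.$$

Since $|w_1|^2\le|p|+|w_2|^2+|w_3|^2$, we have $f\ge(1-|p|)^2\ge0$. We show first that $f$ is not a sum of squares of real polynomials on $\mathbb C^3\cong\mathbb R^6$, and then that a representation of $\mathcal Z_5$ would make it one.

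Suppose that $f=\sum_l\sigma_l^2$. Each $\sigma_l$ has degree at most two, and its quadratic part can be written as $\operatorname{Re}(w^TB_lw)+w^*H_lw$ with $H_l$ Hermitian. The squares of these parts sum to $|p|^2$, so each part vanishes on $\{p=0\}$. Replacing $w$ by $iw$ shows that $w^*H_lw$ vanishes there too.

The set $\{p=0\}$ contains $(1+t^2,1-t^2,2t)$ for all $t\in\mathbb C$, and this vector is an invertible linear image of $(1,t,t^2)$. The nine monomials $t^\alpha\bar t^{\alpha'}$, $0\le\alpha,\alpha'\le2$, are linearly independent, so $H_l=0$. Thus every $\sigma_l(w_1,0,0)$ is harmonic in $w_1$. But $f(w_1,0,0)=(1-|w_1|^2)^2$. These harmonic functions therefore vanish on the unit circle, and hence at the origin. This contradicts $f(0)=1$.

The second part follows the translation and scaling method of [18, 8]. Choose an invertible matrix $B$ such that

$$(Bz)^T(Bz)=z_1^2-z_2^2-z_3^2-z_0z_4\qquad(z\in\mathbb C^5),$$

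and put $u(w)=B(1,w_1,w_2,w_3,p(w))^T$. The multiples of these vectors are dense in the isotropic cone, because that cone is irreducible.

Let $w^0\in\mathbb C^3$ and $\varepsilon>0$. The span of $1,w_1,w_2,w_3,p$ is invariant under translations and dilations. Hence there is a Hermitian $H$ with

$$f((w-w^0)/\varepsilon)=u(w)^*Hu(w).$$

By density, $X\mapsto\operatorname{Tr}(HX)$ is nonnegative on $\mathcal Z_5$.

Suppose now that $\mathcal Z_5$ has a representation as in Lemma 2.1. By semialgebraic choice [6], there is a semialgebraic map $y(w)$ with $\mathcal L(y(w))\succeq0$ and $\Pi(y(w))=u(w)u(w)^*/\|u(w)\|^2$. Then (2.2) gives

$$f((w-w^0)/\varepsilon)=\|u(w)\|^2\Big(c+\big\|Z^{1/2}\mathcal L(y(w))^{1/2}\big\|^2\Big).$$

The right side is a sum of squares from the space $\mathcal V$ spanned by $\|u(w)\|$ and the entries of $\|u(w)\|\mathcal L(y(w))^{1/2}$. This space is finite-dimensional and does not depend on $w^0$ or $\varepsilon$.

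Semialgebraic functions are real analytic on a dense open set [6]. Choose $w^0$ so that all of $\mathcal V$ is analytic on a ball around it. On this ball, take a basis $h_1,\dots,h_s$ of $\mathcal V$ adapted to the filtration by order of vanishing at $w^0$. The lowest-degree Taylor forms $q_1,\dots,q_s$ of these functions are then linearly independent, and

$$h_l^\varepsilon(w):=\varepsilon^{-\deg q_l}h_l(w^0+\varepsilon w)\longrightarrow q_l(w)\qquad(\varepsilon\to0)$$

uniformly on the unit ball. For small $\varepsilon$ we have $f=(h^\varepsilon)^TQ_\varepsilon h^\varepsilon$ on the unit ball, with $Q_\varepsilon\succeq0$.

Integrating over the unit ball gives $\operatorname{Tr}(Q_\varepsilon W_\varepsilon)=\int f$, where $W_\varepsilon$ is the Gram matrix of the $h_l^\varepsilon$. Since $W_\varepsilon$ tends to the positive definite Gram matrix of the $q_l$, the matrices $Q_\varepsilon$ stay bounded. A limit point $Q\succeq0$ satisfies $f=q^TQq$, which contradicts the first part. ∎

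Petersen's lemma converts the condition $R\succeq P^*\Delta Q+Q^*\Delta^*P$, for all $\Delta$ in a ball, into one LMI when the data and $\Delta$ are over the same field. The case $P=I$, $Q=iI$ shows that the restriction on the fields cannot be dropped.

COROLLARY 4.1. *Let $m\ge5$. The set of Hermitian $R$ such that $R\succeq i(\Delta-\Delta^T)$ for all real $m\times m$ matrices with $\|\Delta\|\le1$ is not SDr. The same holds with the spectral norm.*

*Proof.* Otherwise the function $H\mapsto\max_{\Delta,\|u\|=1}u^*(H+i(\Delta-\Delta^T))u$ on Hermitian matrices would be SDr. At $H=0$, every maximizing $u$ is an eigenvector of a skew-symmetric matrix with a nonzero eigenvalue, so it is isotropic. The real orthogonal group acts transitively on isotropic unit vectors, so all of them are maximizers. The subdifferential at zero is thus $\mathcal Z_m$, contrary to Lemma 2.1 and Theorem 4.1. ∎

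### 4.2. The optimal value

An SDP might find the optimal estimator without representing $\Gamma_{\mathbb R}$ at poor estimators, so we also consider $\mathrm{Opt}_{\mathbb K}$ as a concave function of the real BC covariance $C\succ0$. In the complex case this function is SDr. Indeed, $t\le\mathrm{Opt}_{\mathbb C}(C)$ says that $\operatorname{Tr}(WC)+\tau-t$ is nonnegative on the SDr set of triples $(G,W,\tau)$ with $W\succeq G^TG$ and $\tau\ge\max_j\beta_j^{\mathbb C}(E_j)^2$, and Lemma 2.1 applies.

THEOREM 4.2. *Let $T=I$, $N\ge3$, and $m=n\ge5$, and let the radii be arbitrary with $\rho>0$. There is an invertible real BC matrix $A$, whose blocks are multiples of $I$, with the following properties.*

1. *For every $C$, the function $\Gamma_{\mathbb R}$ is not SDr.*
2. *The set of covariances $C$ for which $G_{\mathbb R}=\frac12A^{-1}$ is not SDr.*
3. *The function $C\mapsto\mathrm{Opt}_{\mathbb R}(C)$ is not SDr.*

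*Proof.* Let $j$ range over $0\le j\le N/2$, and fix $k_0$ with $\rho_{k_0}>0$. At a real frequency put $e_j=1/(4\rho)$. At any other frequency choose $e_j\in\mathbb C$ with $|e_j|=1/(4r)$ and

$$\frac{e_j^2}{|e_j|^2}=\theta_j:=\begin{cases}-|g_j|/g_j,&g_j\ne0,\\ \omega^{-2jk_0},&g_j=0.\end{cases}$$

In both cases $g_j\theta_j=-|g_j|$, and $\operatorname{Re}(\omega^{2jk}\theta_j)\ne0$ for some $k$ with $\rho_k>0$. Define $A$ by $F_j(A)=(2e_j)^{-1}I$. We use the coordinates $E_j=e_j(I+H_j)$ on $\mathcal G$, in which $G^0=\frac12A^{-1}$ is the origin.

Consider a nonreal frequency. At $H_j=0$, the objective in (3.5) is

$$\tfrac12\operatorname{Re}\,u^*v+|e_j|\,\phi_j\big(\theta_j\overline{u^Tu}\,v^Tv\big). \tag{4.1}$$

For unit vectors, $\operatorname{Re}\,u^*v=1-\frac12\|u-v\|^2$ and

$$-\operatorname{Re}\big(\overline{u^Tu}\,v^Tv\big)\le\tfrac14|u^Tu-v^Tv|^2=\tfrac14|(u-v)^T(u+v)|^2\le\|u-v\|^2.$$

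By (3.3) and $|g_j|\le\rho$, the expression (4.1) is at most $\frac34-\frac18\|u-v\|^2$. By the equality condition in (3.3), it equals $\frac34$ exactly when $u=v$ and $u^Tu=0$.

For such $u$, (3.4) shows that the maximizing $\Delta$ in (3.2) satisfies $e_jF_j(\Delta)u=-\frac14u$. The active affine functions in (3.2) are therefore

$$H_j\longmapsto\tfrac34-\tfrac14\operatorname{Re}\,u^*H_ju,\qquad\|u\|=1,\quad u^Tu=0.$$

Thus $\beta_j^{\mathbb R}$ has value $\frac34$ and subdifferential $-\frac14\mathcal X_j$ at the origin, where $\mathcal X_j=\mathcal Z_m$.

At a real frequency we may take $u$ and $v$ real, and the objective is $\frac12u^Tv+\frac14$. The same conclusion holds, with $\mathcal X_j$ the set of real positive semidefinite matrices of trace one.

Let $\delta_j=1$ at real frequencies and $\delta_j=2$ otherwise. By (3.1), $\partial\Gamma_{\mathbb R}(G^0)$ consists of the tuples

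$$\Big(2\delta_j|e_j|^2F_j(C)-\tfrac38\lambda_jX_j\Big)_j,\qquad X_j\in\mathcal X_j,\quad\lambda_j\ge0,\quad\sum_j\lambda_j=1. \tag{4.2}$$

Since $N\ge3$, the frequency $j=1$ is nonreal. Taking traces shows that $\lambda_1=1$ is an affine condition on the tuple. The resulting section is an affine copy of $\mathcal Z_m$. Part 1 now follows from Lemma 2.1 and Theorem 4.1.

Next, let $\kappa=\lfloor N/2\rfloor+1$ and $c_j=3/(16\kappa\delta_j|e_j|^2)$. For Hermitian $X\succ0$ of trace one, define $C_X$ by $F_1(C_X)=c_1X$ and $F_j(C_X)=c_jI/m$ for the other $j\le N/2$. If (4.2) is zero for $C=C_X$, then taking traces gives $\lambda_j=1/\kappa$ for every $j$. Since $I/m\in\mathcal X_j$, the estimator $G^0$ is optimal for $C_X$ if and only if $X\in\mathcal Z_m$. The positive definite elements of $\mathcal Z_m$ are dense in it, so by Lemma 2.1 they do not form an SDr set. This proves part 2.

Finally, $\Gamma_{\mathbb R}(G^0)$ is affine in $C$, and the set in part 2 is defined by $\Gamma_{\mathbb R}(G^0)\le\mathrm{Opt}_{\mathbb R}(C)$. It is therefore an affine preimage of the hypograph of $\mathrm{Opt}_{\mathbb R}$, which proves part 3. ∎

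### 4.3. Arbitrary model matrix

For larger blocks the obstruction is present in every model.

THEOREM 4.3. *Let $T=I$ and $m,n\ge20$. For every real BC matrix $A$, every real BC covariance $C\succ0$, and all radii, $\Gamma_{\mathbb R}$ is SDr on $\mathcal G$ if and only if $N\le2$ or $\rho=0$.*

*Proof.* If $N\le2$ or $\rho=0$, then $\Gamma_{\mathbb R}=\Gamma_{\mathbb C}$ by Lemma 3.2, and this function is SDr by [2].

Suppose that $N\ge3$, $\rho>0$, and $\Gamma_{\mathbb R}$ is SDr. Write $\hat A=F_1(A)$ and $g=g_1$, and fix $k_0$ with $\rho_{k_0}>0$. On the subspace where $E_j=0$ for $j\not\equiv\pm1$, the function is

$$2\operatorname{Tr}(E_1F_1(C)E_1^*)+\max\{1,\beta_1^{\mathbb R}(E_1)\}^2.$$

By (3.2), its subdifferential at zero is $-2\mathcal D$, where

$$\mathcal D=\operatorname{conv}\Big(\{0\}\cup\{(\hat A+F_1(\Delta))uu^*:\ \|u\|=1,\ \Delta\in\mathcal U_{\mathbb R}\}\Big).$$

Thus $\mathcal D$ is SDr. We reach a contradiction in three steps: we choose suitable frames, use them to expose a face of $\mathcal D$, and recover $\mathcal Z_5$ from that face.

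*The frames.* We first find $J\in\mathbb C^{n\times5}$ and $s\ge0$ such that

$$J^*J=I,\qquad J^*\hat A\hat A^*J=s^2I,\qquad\begin{cases}J^TJ=0&\text{if }g\ne0,\\ J\text{ is real}&\text{if }g=0.\end{cases} \tag{4.3}$$

If $g\ne0$, let $J_0$ have the nine columns $(f_{2l-1}+if_{2l})/\sqrt2$, where the $f_l\in\mathbb R^n$ are orthonormal. If $g=0$, let $J_0$ have nine real orthonormal columns with $J_0^T\operatorname{Im}(\hat A\hat A^*)J_0=0$. These exist by the normal form of a real skew-symmetric matrix, since $n\ge18$.

Let $\lambda_1\le\dots\le\lambda_9$ be the eigenvalues of $J_0^*\hat A\hat A^*J_0$, with orthonormal eigenvectors $q_l$, chosen real if $g=0$. We apply the classical construction of a spherical section of an ellipsoid. For each $l\le4$, take a unit combination of $q_l$ and $q_{10-l}$, with real coefficients, whose Rayleigh quotient is $\lambda_5$. Multiplying these four vectors and $q_5$ by $J_0$ gives (4.3) with $s^2=\lambda_5$.

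We can now write $\hat A^*J=sK$, where $K\in\mathbb C^{m\times5}$ and $K^*K=I$. If $s=0$, any such $K$ will do.

The function $h(t)=s\cos t\sin t+r\cos t$ is strictly concave on $[0,\pi/2]$, and $h'(\pi/4)<0$. It has a unique maximizer $t_0<\pi/4$, and $t_0=0$ if $s=0$. Put

$$c=\cos t_0,\qquad d=\sin t_0,\qquad\gamma=(c^2-d^2)\omega^{-2k_0}\ne0,\qquad\Sigma=\frac{\gamma I-d^2K^TK}{c^2}.$$

The matrix $\Sigma$ is symmetric and $\|\Sigma\|_2\le1$. Its Takagi factorization is $\Sigma=W^T\operatorname{diag}(\sigma_l)W$, with $W$ unitary and $0\le\sigma_l\le1$. Since $m\ge20$, there are orthonormal $f'_1,\dots,f'_{10}\in\mathbb R^m$ orthogonal to the real and imaginary parts of the columns of $K$. Let $U_0$ have the columns

$$\sqrt{(1+\sigma_l)/2}\,f'_{2l-1}+i\sqrt{(1-\sigma_l)/2}\,f'_{2l},\qquad1\le l\le5,$$

and set $U=U_0W$ and $V=cU+dK$. Then $U^*U=I$, $U^TU=\Sigma$, and $U^*K=U^TK=0$. Consequently

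$$V^*V=I,\qquad V^TV=\gamma I.$$

*The face.* We maximize $\ell(Y)=\operatorname{Re}\operatorname{Tr}(J^*YU)$ over $\mathcal D$. At $Y=(\hat A+F_1(\Delta))uu^*$,

$$\ell(Y)=s\operatorname{Re}\,(U^*u)^*(K^*u)+\operatorname{Re}\,a^*F_1(\Delta)u,\qquad a=JU^*u.$$

Write $\|U^*u\|=\cos t$, so that $\|K^*u\|\le\sin t$. By Lemma 3.1, the maximum of the last term over $\Delta$ is $\phi_1(\zeta)\cos t$, with $\zeta$ as in (3.5) for $b=u$. If $g\ne0$, then $a^Ta=0$ and $\phi_1(\zeta)=r$. If $g=0$, then $\phi_1(\zeta)\le r$ by (3.3). Hence

$$\ell(Y)\le h(t)\le h(t_0).$$

Equality holds exactly when $u=Vw$ for a unit vector $w\in\mathbb C^5$, $\phi_1(\zeta)=r$, and $\Delta$ is a maximizer. If $g\ne0$, every $w$ qualifies. If $g=0$, then $\zeta=\gamma|w^Tw|^2$, and the equality condition in (3.3) with $k=k_0$ shows that exactly the isotropic $w$ qualify. In both cases $\zeta=0$ at the maximizers.

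Since $h(t_0)>0$, formula (3.4) shows that the face $\mathcal F=\{Y\in\mathcal D:\ell(Y)=h(t_0)\}$ is the convex hull of the matrices

$$Y(w)=(\hat AV+rJ)ww^*V^*+\frac{g\gamma}{\sqrt2}(w^Tw)\,\bar J\bar ww^*V^*$$

over the qualifying $w$.

*Recovering $\mathcal Z_5$.* Define the linear map $X(Y)=J^*YV/(sd+r)$. We have $J^*\hat AV=sd\,I$, and $gJ^*\bar J=0$ by (4.3). Hence $X(Y(w))=ww^*$. If $g=0$, this gives $X(\mathcal F)=\mathcal Z_5$.

If $g\ne0$, consider the linear function

$$Y\longmapsto\operatorname{Tr}(J^TYV)-\operatorname{Tr}\big(J^T(\hat AV+rJ)X(Y)\big).$$

Its value at $Y(w)$ is $g\gamma|w^Tw|^2/\sqrt2$. Its zero set in $\mathcal F$ is therefore the convex hull of the $Y(w)$ with $w$ isotropic, and $X$ maps this section onto $\mathcal Z_5$.

In either case $\mathcal Z_5$ is SDr, contradicting Theorem 4.1. ∎

## 5. A deconvolution example

The following scalar example completes the proof of Theorem 3.2. Let $m=n=1$, $N\ge3$, $T=I$, $C=N^{-2}I$, and $\rho_k=1/N$. Let $A$ be the real circulant matrix with $F_1(A)=F_{N-1}(A)=1$ and $F_j(A)=2$ otherwise. We compare two estimators.

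- *The complex SDP.* Here $\beta_1^{\mathbb C}(e)=|1-e|+|e|\ge1$ for every $e$, while $\Gamma_{\mathbb C}(0)=1$. Hence $G_{\mathbb C}=0$. This estimator discards the observation, and $\Gamma_{\mathbb R}(G_{\mathbb C})=1$.

- *Least squares.* For $G=A^{-1}$, the variance is at most $1/N$, and $\beta_j^{\mathbb R}(E_j)\le1/2$ for $j\not\equiv\pm1$. At the two remaining frequencies,
$$\beta_j^{\mathbb R}(1)=\max_\psi\frac1N\sum_{k=0}^{N-1}\Big|\cos\Big(\psi+\frac{2\pi k}N\Big)\Big|\longrightarrow\frac2\pi\qquad(N\to\infty).$$
Thus $\Gamma_{\mathbb R}(A^{-1})\to4/\pi^2$.

Together with the upper bound in Theorem 3.2, this shows that $\Gamma_{\mathbb R}(G_{\mathbb C})/\mathrm{Opt}_{\mathbb R}\to\pi^2/4$. A complex perturbation can cancel the first Fourier component of this system completely. A real one can, in the limit, remove only the fraction $2/\pi$ of it.

## References

[1] A. I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

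[2] A. Beck, Y. C. Eldar, and A. Ben-Tal, *Mean-squared error estimation for linear systems with block circulant uncertainty*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 712–730.

[3] Y. Bekri, A. Juditsky, and A. Nemirovski, *On Robust Recovery of Signals from Indirect Observations*, preprint, arXiv:2309.06563, 2023.

[4] A. Ben-Tal, A. Nemirovski, and C. Roos, *Extended matrix cube theorems with applications to μ-theory in control*, Math. Oper. Res., 28 (2003), pp. 497–523.

[5] R. G. Bettiol, M. Kummer, and R. A. E. Mendes, *Convex algebraic geometry of curvature operators*, SIAM J. Appl. Algebra Geom., 5 (2021), pp. 200–228.

[6] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[7] Y. C. Eldar, A. Ben-Tal, and A. Nemirovski, *Robust mean-squared error estimation in the presence of model uncertainties*, IEEE Trans. Signal Process., 53 (2005), pp. 168–181.

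[8] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension 3 × 2*, Comm. Math. Phys., 386 (2021), pp. 1319–1335.

[9] J. Gouveia and T. Netzer, *Positive polynomials and projections of spectrahedra*, SIAM J. Optim., 21 (2011), pp. 960–976.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[11] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[13] M. Horodecki, P. Horodecki, and R. Horodecki, *Separability of mixed states: Necessary and sufficient conditions*, Phys. Lett. A, 223 (1996), pp. 1–8.

[14] A. Nemirovskii, *Several NP-hard problems arising in robust stability analysis*, Math. Control Signals Systems, 6 (1993), pp. 99–105.

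[15] D. J. Newman, *Rational approximation to |x|*, Michigan Math. J., 11 (1964), pp. 11–14.

[16] I. R. Petersen, *A stabilization algorithm for a class of uncertain linear systems*, Systems Control Lett., 8 (1987), pp. 351–357.

[17] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and J. C. Doyle, *A formula for computation of the real stability radius*, Automatica, 31 (1995), pp. 879–890.

[18] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[19] A. Uhlmann, *Fidelity and concurrence of conjugated states*, Phys. Rev. A, 62 (2000), 032307.
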